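\documentclass[twocolumn,prl]{revtex4}

\usepackage{amsmath,amssymb}

\begin{document}

\title{Lead changes between naturally truncated power laws: The matchmaking race}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a bipartite network with $M$ nodes on each side and $N$ links,
attached in proportion to one-sided L\'{e}vy weights with exponents
$0<\alpha<\beta<1$. Both sides are sampled, node by node, until they are
exhausted. We ask how many times their mean numbers of links per sampled
node overtake each other. As $M,N\rightarrow\infty$ this count converges to
an odd random variable with mean $(\beta+\alpha)/(\beta-\alpha)$. We
determine its law through explicit integrals for all binomial moments, find
its exponential tail rate in terms of an eigenvalue, and show that, divided
by its mean, it becomes uniform on $(0,2)$ as $\beta\downarrow\alpha$. For
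$\beta=\alpha$ the count grows logarithmically, with an explicit random
amplitude. Finally, in the limit, the sample mean of the side with exponent
$\alpha$ crosses the population mean exactly $2k+1$ times with probability
$(1-\alpha)\alpha^{k}$.
\end{abstract}

\maketitle

This letter examines what becomes of the matchmaking paradox of Sokolov and
Eliazar \cite{SE} when the sampling is carried through to the end. In their
network $M$ red and $M$ blue nodes have independent one-sided L\'{e}vy
attractiveness levels, with exponents $\alpha$ (red) and $\beta$ (blue).
Each of $N$ links picks its two ends independently, with probabilities
proportional to these levels. Both sides have the population mean
$\nu=N/M$.

Imagine a survey which visits the nodes in random order, one of each color
at every step. Let $h_{m}$ and $h_{m}'$ be the numbers of links held by the
first $m$ red and the first $m$ blue nodes. Red \emph{leads} if its sample
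mean $h_{m}/m$ exceeds $h_{m}'/m$, and blue leads in the opposite case.
After ties are deleted, the survey splits into alternating red and blue
\emph{runs}. We study the number $L_{M,N}$ of changes of the lead.

The motivation is that the paradox must reverse itself. Ref.~\cite{SE} shows
that in a small sample the side with the smaller exponent typically trails.
The same applies to the small group which is still unvisited near the end.
Since the totals agree, the side which trails at first is ahead just before
the finish. The distribution of the sample mean at a single $m$, obtained
in Ref.~\cite{SE}, leaves open how often the verdict changes in between.

Sign changes of sums of independent variables are a classical subject
\cite{CK,MV}. The closest result known to us is due to Kyprianou and
Vakeroudis \cite{KV}. They show that a strictly stable process with
two-sided jumps and exponent $\alpha<1$, which starts at zero and is
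positive with probability $v$, almost surely jumps upwards across zero
$[\Theta(v)+o(1)]\ln(1/t)$ times during $[t,1]$ as $t\rightarrow0$. Here
\begin{equation}
\Theta(v)=\frac{\sin(\pi\alpha v)\sin(\pi\alpha(1-v))}
{\pi\alpha\sin\pi\alpha}. \label{Theta}
\end{equation}
Ben-Naim, Krapivsky and Randon-Furling \cite{BKR} found logarithmic growth
for the lead changes between the maxima of two identical L\'{e}vy flights.
Both works treat a single exponent and a free endpoint. Here the exponents
differ, and the competitors are tied together at the end.

Our questions are: How large is $L_{M,N}$, and how is it distributed? With
$M,N\rightarrow\infty$ at arbitrary relative rates, we prove the following.

(i) For $0<\alpha<\beta<1$, $L_{M,N}$ converges in distribution, together
with its expectation, to an odd random integer $L=2D+1$, and
\begin{equation}
\langle L\rangle=\frac{\beta+\alpha}{\beta-\alpha}. \label{mean}
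\end{equation}
The convergence in distribution holds for all positive attractiveness laws
whose tails are asymptotically proportional to $x^{-\alpha}$ and
$x^{-\beta}$.

(ii) The law of $D$ is determined by its binomial moments, given in
Eq.~(\ref{moments}) below. Moreover,
\begin{equation}
\limsup_{k\rightarrow\infty}\Pr(D=k)^{1/k}=\frac{\tau}{1+\tau},
\label{tail}
\end{equation}
where $\tau$ is the largest eigenvalue of
$F_{\alpha}(x)^{1/2}F_{\beta}(\hat{p})F_{\alpha}(x)^{1/2}$ on
$L^{2}(\mathbb{R})$, with
\begin{equation*}
F_{\alpha}(x)=\frac{\sin\pi\alpha}{\cosh x+\cos\pi\alpha},\quad
\hat{p}=-2\pi i(\beta-\alpha)\frac{d}{dx}.
\end{equation*}

(iii) For fixed $\alpha$ and $\beta\downarrow\alpha$, the law of
$L/\langle L\rangle$ tends to the uniform law on $(0,2)$.

(iv) For $0<\alpha<1$, the probability that the red sample mean crosses
$\nu$ exactly $2k+1$ times tends to $(1-\alpha)\alpha^{k}$,
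$k=0,1,\ldots$

(v) For $\alpha=\beta<1$, $L_{M,N}/\ln\min(M,N^{\alpha})$ converges in
distribution, together with its expectation, to $4\Theta(V)$ with $V$
uniform on $(0,1)$.

We begin by placing all the networks on one probability space. Let $A_{t}$
and $B_{t}$ be independent increasing L\'{e}vy processes with Laplace
transforms $e^{-t\lambda^{\alpha}}$ and $e^{-t\lambda^{\beta}}$. The jumps
of $A$ form a Poisson process of intensity
$\Pi_{\alpha}(x)=\alpha x^{-1-\alpha}/\Gamma(1-\alpha)$, and similarly for
$B$. Up to scale, the attractiveness levels are the increments of $A$ and
$B$ over steps of length $1/M$. For $0\leq t\leq1$ set
\begin{equation*}
z_{t}=A_{t}/A_{1},\qquad z_{t}'=B_{t}/B_{1},\qquad Y_{t}=z_{t}-z_{t}'.
\end{equation*}
Give each link a red and a blue mark, independent and uniform on $(0,1)$.
Then $h_{m}$ is the number of red marks below $z_{m/M}$, and $h_{m}'$ the
number of blue marks below $z_{m/M}'$. By the Glivenko--Cantelli theorem and
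right continuity, almost surely
\begin{equation}
(h_{\lceil Mt\rceil}-h_{\lceil Mt\rceil}')/N\rightarrow Y_{t}
\quad\text{for all }t. \label{conv}
\end{equation}
Reversing the order of the nodes preserves the law of the network and turns
$h_{m}-h_{m}'$ into $h_{M-m}'-h_{M-m}$. We call this \emph{reversal}. We
write $\delta=\beta-\alpha$ and $\mu=\alpha/\delta$, and $C$ denotes
constants which may change from line to line.

Let $\ell(t)=\ln[t/(1-t)]$. By self-similarity,
\begin{equation}
\ell(z_{t})\overset{d}{=}\frac{\ell(t)}{\alpha}+\ln R,\qquad
\ell(z_{t}')\overset{d}{=}\frac{\ell(t)}{\beta}+\ln R', \label{odds}
\end{equation}
where $R$ (respectively $R'$) is the quotient of two independent L\'{e}vy
variables with exponent $\alpha$ (respectively $\beta$). The law of $R$ is
Lamperti's \cite{Lamperti}:
\begin{equation*}
Q(c)=\Pr(R<c)=\frac{\arg(1+c^{\alpha}e^{i\pi\alpha})}{\pi\alpha},
\end{equation*}
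and $\ln R$ has the density $p(x)=F_{\alpha}(\alpha x)/2\pi$. We also use
the Mecke formula \cite{LP}: The expectation of a nonnegative sum over
$k$-tuples of distinct jumps is obtained by inserting $k$ jumps into the
process, averaging the summand, and integrating against their intensity.

Let us first count the jumps of $Y$ across zero. Let $J$ of them go from
negative to positive values, and $D$ from positive to negative values. A
jump of size $x$, inserted into $A$ at time $t$, carries $z$ over a level
$y$ exactly when $x>\max(a/o-a',oa'-a)$, where $a=A_{t}$, $a'=A_{1}-A_{t}$
and $o=y/(1-y)$. Such jumps thus occur at the rate
\begin{equation*}
\kappa(t,y)=\langle\max(a/o-a',oa'-a)^{-\alpha}\rangle/\Gamma(1-\alpha).
\end{equation*}
The density of $oa'-a$ is bounded, locally uniformly in $(t,y)\in(0,1)^{2}$,
and $\alpha<1$. Hence $\kappa$ is continuous, by uniform integrability.
Since $z$ grows only by jumps, by time $t$ it has jumped exactly once over
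almost every level below $z_{t}$. Therefore
$\kappa(t,y)=\partial_{t}\Pr(z_{t}>y)$. As in Ref.~\cite{BKR}, we average
this first-passage density over the position $y=z_{t}'$ of the independent
competitor. With $\ell=\ell(t)$ as the variable of integration,
Eq.~(\ref{odds}) gives
\begin{equation}
\langle J\rangle=\int_{-\infty}^{\infty}\Big\langle
p\Big(\ln R'+\frac{\ell}{\beta}-\frac{\ell}{\alpha}\Big)\Big\rangle
\frac{d\ell}{\alpha}=\frac{\beta}{\delta}=\mu+1. \label{J}
\end{equation}
Exchanging the colors gives $\langle D\rangle=\mu$.

We must now show that the finite network has no further lead changes. Let
$K$ be the number of steps $m$ with $h_{m-1}\leq h_{m}'<h_{m}$. Every red
run begins at such a step. Let $U_{1}<\dots<U_{N}$ be the ordered red marks,
and put $\Lambda_{m}=\ell(U_{h_{m}'+1})$, with $\Lambda_{m}=\infty$ if
$h_{m}'=N$. Step $m$ is counted exactly when $\Lambda_{m}$ is finite and
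$\ell(z_{(m-1)/M})<\Lambda_{m}\leq\ell(z_{m/M})$. Since $\Lambda_{m}$ is
independent of $A$,
\begin{equation}
\langle K\rangle=\int_{-\infty}^{\infty}\Big\langle
p\Big(\Lambda_{\lceil Mt\rceil}-\frac{\ell}{\alpha}\Big)\Big\rangle
\frac{d\ell}{\alpha}. \label{K}
\end{equation}
The integrand converges to that of Eq.~(\ref{J}), because
$\Lambda_{\lceil Mt\rceil}\rightarrow\ell(z_{t}')$.

To dominate it, take $\gamma=\alpha/2$. The beta law of $U_{j}$, which is
also that of $1-U_{N+1-j}$, gives
$\langle U_{j}^{-\gamma}\rangle\leq C[N/(j+1)]^{\gamma}$. A binomial
variable $h$ with parameters $N,y$ obeys
$\langle N/(h+1)\rangle\leq\min(N,1/y)$. Also
$\langle(z_{s}')^{-\gamma}\rangle\leq Cs^{-\gamma/\beta}$, by
Eq.~(\ref{odds}). With $s=m/M$, Jensen's inequality yields
\begin{align*}
\langle e^{-\gamma\Lambda_{m}}\rangle
&\leq C\min(N,s^{-1/\beta})^{\gamma},\\
\langle e^{\gamma\Lambda_{m}};\Lambda_{m}<\infty\rangle
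&\leq C\min(N,(1-s)^{-1/\beta})^{\gamma}.
\end{align*}
Only $m=\lceil Mt\rceil<M$ contributes, and then $s\geq\max(t,1/M)$ and
$1-s\geq\max((1-t)/2,1/M)$. As $p(x)\leq Ce^{-\gamma|x|}$, the integrand in
Eq.~(\ref{K}) is at most
\begin{equation}
Ce^{-\gamma|\ell|/\alpha}\min(N,M^{1/\beta},e^{|\ell|/\beta})^{\gamma}.
\label{dom}
\end{equation}
For $\alpha<\beta$, dominated convergence gives
$\langle K\rangle\rightarrow\langle J\rangle$.

By Eq.~(\ref{conv}), the network eventually has at least $J$ changes from
blue to red and at least $D$ from red to blue. Thus $\liminf K\geq J$, and
consequently $\langle|K-J|\rangle\rightarrow0$. With probability tending to
one there are therefore exactly $J$ red runs, each preceded by a blue one.
So the first run is blue and, by reversal, the last run is red. On this event
$L_{M,N}=2J-1$. It follows that $D\leq J-1$, and equality holds almost surely
since the expectations agree. Finally, $L_{M,N}\leq2K$ is uniformly
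integrable. This proves (i) for L\'{e}vy levels.

For the other attractiveness laws in (i), the functional stable limit
theorem and the Glivenko--Cantelli theorem show that
$(h_{\lfloor Mt\rfloor}-h_{\lfloor Mt\rfloor}')/N$ converges in law to $Y$
in the Skorokhod $J_{1}$ topology. On $[\epsilon,1-\epsilon]$ the quotient
$B_{t}/A_{t}$ is a pure-jump function of bounded variation, so its closed
range has measure zero. Given the paths up to $1-\epsilon$, the quotient
$B_{1}/A_{1}$ has a density. Hence $Y$ stays away from zero on
$[\epsilon,1-\epsilon]$. The number of lead changes there converges in law to
the number of jumps of $Y$ across zero, which increases to $L$ as
$\epsilon\rightarrow0$.

It remains to exclude changes near the ends. Couple each level $f$ to a
L\'{e}vy variable $\tilde{f}$ through its quantile, so that
$f\leq C(1+\tilde{f})$ and $\tilde{f}\leq C(1+f)$. Both sequences of partial
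sums are positive and grow faster than $m$, so their ratio stays between two
positive random constants. Next, $\max_{j}|\ln(NU_{j}/j)|$ is tight, as one
sees by writing the $U_{j}$ as normalized sums of exponential variables. The
same holds on the blue side. Hence, for all $m$, $h_{m}/(h_{m}'+1)$ is at
most one tight random factor times the L\'{e}vy ratio $z_{m/M}/z_{m/M}'$. But
$z_{t}/z_{t}'\rightarrow0$ almost surely as $t\rightarrow0$, since
$\ln A_{t}/\ln t\rightarrow1/\alpha$ and $\ln B_{t}/\ln t\rightarrow1/\beta$
\cite{Bertoin}. So the probability that red leads at some
$m\leq2\epsilon M$ vanishes with $\epsilon$, uniformly in $M$ and $N$.
Reversal treats the other end, and (i) is proved.

Let us turn to the whole distribution. By self-similarity we may replace the
time horizon $1$ by an independent exponential time $T$ of mean one. Then
$D$ counts the downward jumps across zero of $cA_{t}-B_{t}$, $t<T$, at the
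random value $c=B_{T}/A_{T}$. For fixed $c>0$ define
\begin{equation*}
\Delta=1+\lambda^{\beta}+(c\lambda)^{\alpha}e^{-i\pi\alpha},\qquad
w_{c}(\lambda)=\frac{1}{\pi}\,\mathrm{Im}\frac{1}{\Delta}>0.
\end{equation*}
The characteristic function of $cA_{T}-B_{T}$ is
$[1+(-ic\xi)^{\alpha}+(i\xi)^{\beta}]^{-1}$. For $\xi$ in the fourth
quadrant the three terms lie in a sector of opening at most $\pi\beta$, so
this function is analytic there and decays as $|\xi|^{-\beta}$. Rotating the
inversion integral to $\xi=-i\lambda$, a standard step for such processes
\cite{Kwasnicki}, gives for $d\geq0$
\begin{equation}
\Pr(cA_{T}-B_{T}>d)=\int_{0}^{\infty}e^{-\lambda d}w_{c}(\lambda)
\frac{d\lambda}{\lambda}. \label{laplace}
\end{equation}
Furthermore,
$\lambda\partial_{\lambda}\arg\Delta=\pi(\delta\lambda^{\beta}-\alpha)w_{c}$,
and $\arg\Delta$ vanishes at $0$ and at $\infty$. Therefore
\begin{equation}
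\int_{0}^{\infty}s^{\beta-1}w_{c}(s)\,ds=\mu\Pr(cA_{T}>B_{T})\leq\mu.
\label{mass}
\end{equation}
The function $\varphi(r)=(1-r^{\beta})/(1-r)$ decreases from $1$ to $0$ on
$(0,\infty)$. Suppressing $c$, set $G_{0}=1$ and
\begin{equation}
G_{j+1}(\lambda)=\int_{0}^{\infty}\varphi(\lambda/s)\,G_{j}(s)\,
s^{\beta-1}w_{c}(s)\,ds. \label{G}
\end{equation}
Each $G_{j}$ is nonincreasing, and $G_{j}\leq\mu^{j}$ by Eq.~(\ref{mass}).

To calculate $D_{k}=\langle\binom{D}{k}\rangle$, insert $k$ jumps
$y_{1},\dots,y_{k}$ into $B$, in chronological order. They cut $[0,T]$ into
$k+1$ pieces, and the weight $e^{-T}$ factorizes over the pieces. So the
increments $(a_{i},b_{i})$, $0\leq i\leq k$, of the two processes are
independent copies of $(A_{T},B_{T})$. Let $x_{i}>0$ and $-x_{i}'<0$ be the
values of $cA-B$ before and after the $i$th jump, and let
$x_{0}'=x_{k+1}=0$. Then
\begin{equation*}
y_{i}=x_{i}+x_{i}',\qquad b_{i}=ca_{i}-d_{i},\qquad d_{i}=x_{i}'+x_{i+1}.
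\end{equation*}
At fixed $a_{i}$, the linear change of variables from $(b,y)$ to $(c,x,x')$
has Jacobian $a_{0}+\dots+a_{k}$, as is seen from the successive sums of
$b_{0},y_{1},b_{1},\dots,b_{k}$. Integrating out the $a_{i}$, we obtain
\begin{equation}
D_{k}=\sum_{j=0}^{k}\int dc\,dx\,dx'\,\tilde{r}_{c}(d_{j})
\prod_{i\neq j}r_{c}(d_{i})\prod_{i=1}^{k}\Pi_{\beta}(y_{i}).
\label{positive}
\end{equation}
Here $r_{c}$ is the density of $cA_{T}-B_{T}$, and $\tilde{r}_{c}$ is the
same density weighted by $A_{T}$. They result from applying $-\partial_{d}$
and $\partial_{c}$, respectively, to Eq.~(\ref{laplace}). Substitute these
representations and use
\begin{equation*}
\iint e^{-sx-\lambda x'}\Pi_{\beta}(x+x')\,dx\,dx'
=\frac{s^{\beta}-\lambda^{\beta}}{s-\lambda},
\end{equation*}
which equals $s^{\beta-1}\varphi(\lambda/s)$. The pieces before the $j$th
one produce $G_{j}$, and those after it produce $G_{k-j}$. At fixed $c$ all
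integrals converge absolutely, by Eq.~(\ref{mass}). We arrive at
\begin{equation}
D_{k}=\int_{0}^{\infty}\!dc\int_{0}^{\infty}\frac{d\lambda}{\lambda}\,
\frac{\partial w_{c}}{\partial c}\,S_{k},\quad
S_{k}=\sum_{j=0}^{k}G_{j}G_{k-j}. \label{moments}
\end{equation}

To estimate these moments, write
$c\partial_{c}w_{c}=\lambda\partial_{\lambda}w_{c}+\rho$ with
$\rho=(\beta/\pi)\,\mathrm{Im}(\lambda^{\beta}/\Delta^{2})$. Integration by
parts gives $D_{k}=P_{k}+E_{k}$, where
\begin{equation*}
P_{k}=\iint\rho S_{k}\frac{d\lambda\,dc}{\lambda c},\quad
E_{k}=-\iint w_{c}\,\partial_{\lambda}S_{k}\,\frac{d\lambda\,dc}{c}.
\end{equation*}
In the variables $u=(c\lambda)^{\alpha}$, $v=\lambda^{\beta}$ we have
$|\rho|\leq Cuv/(1+u+v)^{3}$ and
$du\,dv/uv=\alpha\beta\,d\lambda\,dc/\lambda c$. Thus
$\Vert\rho\Vert=\iint|\rho|\,d\lambda\,dc/\lambda c$ is finite and
independent of $\beta$. In particular, $E_{1}=\mu-P_{1}$ is finite. Suppose
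that $G_{j}\leq C_{0}\sigma^{j}$ for all $j,c,\lambda$. Then Eq.~(\ref{G})
gives
$|\partial_{\lambda}G_{j}|\leq C_{0}\sigma^{j-1}|\partial_{\lambda}G_{1}|$,
and
\begin{equation}
\begin{gathered}
|P_{k}|\leq C_{0}^{2}\Vert\rho\Vert(k+1)\sigma^{k},\\
0\leq E_{k}\leq C_{0}^{2}k\sigma^{k-1}E_{1}.
\end{gathered}
\label{bounds}
\end{equation}
Taking $C_{0}=1$ and $\sigma=\mu$ shows that
$\langle(1+x)^{D}\rangle=\sum_{k}D_{k}x^{k}$ converges for $|x|<1/\mu$.
Hence Eq.~(\ref{moments}) determines the law of $D$.

For the exact tail rate, substitute $s=c^{\alpha/\delta}e^{\theta}$ and
$q=c^{-\alpha\beta/\delta}$. The measure $s^{\beta-1}w_{c}(s)ds$ becomes
$\omega_{q}(\theta)d\theta$, with
\begin{equation}
\omega_{q}=\frac{1}{\pi}\,\mathrm{Im}
\frac{1}{1+qe^{-\beta\theta}+e^{-\delta\theta-i\pi\alpha}}
\leq\frac{\omega_{0}}{\cos^{2}(\pi\alpha/2)} \label{omega}
\end{equation}
and $\omega_{0}=F_{\alpha}(\delta\theta)/2\pi$. Equation (\ref{G}) iterates
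the Hilbert--Schmidt operator $\mathcal{G}_{q}$ on $L^{2}(\omega_{q})$ with
kernel $\varphi(e^{\theta-\theta'})$. Now
\begin{equation*}
\varphi(e^{\theta})=e^{(\beta-1)\theta/2}H(\theta),\qquad
H(\theta)=\frac{\sinh(\beta\theta/2)}{\sinh(\theta/2)},
\end{equation*}
and the exponential factors cancel in $\mathrm{Tr}\,\mathcal{G}_{q}^{n}$,
$n\geq2$. So the spectral radius $\tau_{q}$ of $\mathcal{G}_{q}$ is that of
the symmetric kernel
$\omega_{q}(\theta)^{1/2}H(\theta-\theta')\omega_{q}(\theta')^{1/2}$. As
$q\rightarrow0$ these kernels converge in Hilbert--Schmidt norm, and
$\tau_{q}\rightarrow\tau_{0}$. The Fourier integral
$\int H(\theta)e^{i\xi\theta}d\theta=2\pi F_{\beta}(2\pi\xi)$ identifies
$\tau_{0}$ with $\tau$.

By the Mecke formula at fixed $c$, $G_{j}(0)$ is the $j$th binomial moment
of the number of downward jumps of $cA-B$ across zero before $T$. By scaling,
this is the count for $A-B$ before $T/q$, which increases as $q\downarrow0$.
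Thus, for every $\sigma>\tau$,
\begin{equation*}
G_{j}(\lambda)\leq G_{j}(0)\leq\int(\mathcal{G}_{0}^{j-1}1)\,
\omega_{0}\,d\theta\leq C\sigma^{j},
\end{equation*}
and Eq.~(\ref{bounds}) gives $\limsup D_{k}^{1/k}\leq\tau$.

Conversely, by Jentzsch's theorem \cite{Schaefer}, the spectral radius of a
strictly positive Hilbert--Schmidt kernel is a positive eigenvalue with a
positive eigenfunction $\psi$. For $\mathcal{G}_{q}$ this function is
bounded, and we take $\psi\leq1$, so that
$G_{k-1}\geq\tau_{q}^{k-1}\psi$. All terms in Eq.~(\ref{positive}) are
positive. At fixed $c$, the term $j=k$ is the integral of $G_{k-1}$ against
a positive function independent of $k$. If $\sigma<\tau$, this term divided
by $\sigma^{k}$ tends to infinity for all large $c$. By Fatou's lemma so does
$D_{k}/\sigma^{k}$. Hence $D_{k}^{1/k}\rightarrow\tau$, and the probability
generating function of $D$ has radius of convergence $1+1/\tau$. This is
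Eq.~(\ref{tail}), and (ii) is proved.

The mean (\ref{mean}) diverges as the exponents merge, yet the count does not
concentrate around it. Fix $\alpha$, $c$ and $\lambda$, let
$\delta\rightarrow0$, and put $s=e^{y/\delta}$. The measure
$\mu^{-1}s^{\beta-1}w_{c}(s)ds$ equals
\begin{equation*}
\frac{1}{\pi\alpha}\,\mathrm{Im}
\frac{dy}{1+e^{-\beta y/\delta}+c^{\alpha}e^{-y-i\pi\alpha}}.
\end{equation*}
By Eq.~(\ref{omega}) its density is at most $Ce^{-|y|}$, uniformly in
$\delta$. The limiting density vanishes for $y<0$ and has total mass $Q(c)$.
In the $j$-fold integral for $G_{j}$, the product of the factors $\varphi$
tends to the indicator of $0<y_{1}<\dots<y_{j}$. Therefore
\begin{equation*}
\frac{G_{j}}{\mu^{j}}\rightarrow\frac{Q(c)^{j}}{j!},\qquad
\frac{S_{k}}{\mu^{k}}\rightarrow\frac{[2Q(c)]^{k}}{k!}.
\end{equation*}
The function $\rho$ converges pointwise with constant norm, and hence in
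norm. At $\beta=\alpha$ direct integration gives
$\int\rho\,d\lambda/\lambda=cQ'(c)$. Since $S_{k}\leq(k+1)\mu^{k}$, we get
\begin{equation*}
\frac{P_{k}}{\mu^{k}}\rightarrow\int_{0}^{1}\frac{(2Q)^{k}}{k!}\,dQ
=\frac{2^{k}}{(k+1)!}.
\end{equation*}
For $k=1$ this says that $E_{1}/\mu\rightarrow0$, and then
Eq.~(\ref{bounds}) gives $E_{k}/\mu^{k}\rightarrow0$ for every $k$. The
moments of $D/\mu$ thus tend to $2^{k}/(k+1)$, which proves (iii).

The same calculation locates the source of this spread. Inserting the weight
$Q(c)$ into Eq.~(\ref{moments}) with $k=1$ gives
$\langle Q(c)D\rangle/\mu\rightarrow2/3$, so that
$\langle[D/\mu-2Q(c)]^{2}\rangle\rightarrow4/3-8/3+4/3=0$. On the original
time scale $c=T^{-\delta/\alpha\beta}B_{1}/A_{1}$, and the first factor tends
to one. To leading order, the count is thus fixed by the total attractiveness
of the two populations. Repeating the survey in another order does not
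average it out.

A case with an elementary solution is the race of one sample mean against
the true value $\nu$. Replace $h_{m}'$ by $\nu m$ (by
$\lfloor\nu m\rfloor$ in $\Lambda_{m}$), and $z_{t}'$ by $t$. Equations
(\ref{J})--(\ref{dom}) then hold with $\beta=1$ and $R'=1$. As before, the
number of crossings converges to $2J-1$, now with
$\langle J\rangle=1/(1-\alpha)$.

The law of $J$ follows from an identity for any finite set of positive
weights $x_{1},\dots,x_{n}$ with sum one. Let $z$ jump by $x_{i}$ at
independent uniform times, and let $J_{n}$ count the upward crossings of
$z_{t}-t$. Then, for independent draws from the distribution $(x_{i})$,
\begin{equation}
\Pr(J_{n}>k)=\Pr(k+1\text{ draws are all distinct}). \label{birthday}
\end{equation}
For equal weights this crossing problem goes back to Smirnov \cite{Smirnov}.
The identity is close to the known links between such paths, random mappings
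and the birthday problem \cite{CP,AMP}, and its proof uses an idea of Joyal
\cite{Joyal}.

The zeros of $z_{t}-t$ cut the indices into an ordered list of blocks, with
one upward crossing in each. A block $I$ occupies a time
$x_{I}=\sum_{i\in I}x_{i}$. Let $W(I)$ be the volume of the configurations of
its jump times which create no interior zero. Summing $\prod_{j}W(I_{j})$
over all ordered partitions of $I$ gives $x_{I}^{|I|}$, and these equations
determine $W$ recursively.

Now give a map $g:I\rightarrow I$ the weight $\prod_{i}x_{g(i)}$. The total
weight is again $x_{I}^{|I|}$. A map with $r$ cyclic points consists of $r$
rooted trees and one of the $r!$ permutations of their roots, and its weight
does not depend on the permutation. So the total weight of the maps with one
cyclic point satisfies the equations for $W$, and equals it. Consequently
$\Pr(J_{n}=r)$ is the total weight of the maps of $\{1,\dots,n\}$ with $r$
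cyclic points. By Cayley's forest formula \cite{Pitman1}, the forests with
root set $I$, in which every other vertex contributes the weight of its
parent, have total weight $x_{I}$. Hence
\begin{equation*}
\Pr(J_{n}=r)=r!\sum_{|I|=r}x_{I}\prod_{i\in I}x_{i}.
\end{equation*}
This is the probability that the first repetition occurs at draw $r+1$, and
Eq.~(\ref{birthday}) follows.

Apply it to the $n$ largest jumps of $A$ in $[0,1]$, normalized to sum one.
The paths converge uniformly, so $J\leq\liminf J_{n}$. For the full set of
normalized jumps, the probability that $k+1$ draws are distinct is
$\alpha^{k}$, by Pitman's sampling formula \cite{Pitman2}. Thus
$\Pr(J>k)\leq\alpha^{k}$. Both sides sum over $k\geq0$ to $1/(1-\alpha)$, so
equality holds, proving (iv). In the L\'{e}vy--Smirnov case $\alpha=1/2$, the
survey crosses the true mean $1,3,5,\dots$ times with limiting probabilities
$1/2,1/4,1/8,\dots$

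There remains the case of equal exponents. Let $n_{\ast}=\min(M,N^{\alpha})$.
The law of sines gives $p(\ln c)/\alpha=\Theta(Q(c))$, and
$V=Q(B_{1}/A_{1})$ is uniform. The integrand in Eq.~(\ref{K}) is bounded, and
by Eq.~(\ref{dom}) it is at most $C(n_{\ast}e^{-|\ell|})^{\gamma/\alpha}$.
Whenever $n_{\ast}e^{-|\ell|}\rightarrow\infty$, both $M\min(t,1-t)$ and
$N\min(z_{t}',1-z_{t}')$ diverge, the latter in probability. Then
$\Lambda_{\lceil Mt\rceil}-\ell/\alpha$ tends in law to $\ln R$. It follows
that $\langle K\rangle/\ln n_{\ast}\rightarrow2\langle\Theta(V)\rangle$.
Counting the blue runs in the same way, we get
\begin{equation}
\limsup\,\langle L_{M,N}\rangle/\ln n_{\ast}\leq4\langle\Theta(V)\rangle.
\label{upper}
\end{equation}

For the lower bound, let $\chi_{i}$ count the jumps of $cA-B$ across zero in
the window $(e^{-i-1},e^{-i})$, $i\geq1$. For fixed $c$ this sequence is
stationary by scaling, and ergodic by Blumenthal's zero-one law. Its mean is
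$2\Theta(Q(c))$, by the theorem of Ref.~\cite{KV} quoted at
Eq.~(\ref{Theta}). The ergodic theorem also applies to $\min(\chi_{i},b)$
for every integer $b$. We may put $c=B_{1}/A_{1}$ in its conclusion, since
this quotient has a density given the paths up to time $1/e$.

Suppose that $i\rightarrow\infty$ and $n_{\ast}e^{-i}\rightarrow\infty$. The
rescaled paths on $[0,e^{-i}]$ and the pair $(A_{1},B_{1})$ become
independent in total variation, by the $L^{1}$ continuity of the L\'{e}vy
densities under shifts and dilations. In the rescaled units the time step
$e^{i}/M$ vanishes, and the density of marks $Ne^{-i/\alpha}$ diverges. As in
Eq.~(\ref{conv}), the network then has at least $\chi_{i}$ lead changes in
the $i$th window with probability tending to one. So the fraction of windows
$i\leq\ln n_{\ast}$ in which this fails vanishes in probability. Sum
$\min(\chi_{i},b)$ over the other windows, let $b\rightarrow\infty$, and add
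the second half of the survey by reversal, which preserves $V$. This gives
$L_{M,N}/\ln n_{\ast}\geq4\Theta(V)-o(1)$ in probability. Together with
Eq.~(\ref{upper}), it implies convergence in mean to $4\Theta(V)$, and proves
(v).

We have followed the two sample means of the L\'{e}vy matchmaking network
through a complete survey. For distinct exponents below one, the limiting
number of lead changes is finite and odd, and its expectation depends only on
the ratio of the exponents. Its law is given by explicit integrals and, after
rescaling, becomes uniform as the exponents merge. For equal exponents the
count is logarithmic, with an amplitude which varies from one population to
another.

\begin{thebibliography}{99}

\bibitem{SE} I.M. Sokolov and I. Eliazar, \textit{Sampling from naturally
truncated power laws: The matchmaking paradox}, arXiv:0907.0078.

\bibitem{CK} K.L. Chung and M. Kac, Mem. Amer. Math. Soc. \textbf{6} (1951).

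\bibitem{MV} A. Mijatovi\'{c} and V. Vysotsky, arXiv:1808.05010.

\bibitem{KV} A.E. Kyprianou and S.M. Vakeroudis, \textit{Stable windings at
the origin}, arXiv:1605.06872, Theorem 1.4(ii).

\bibitem{BKR} E. Ben-Naim, P.L. Krapivsky and J. Randon-Furling,
arXiv:1601.02051.

\bibitem{Lamperti} J. Lamperti, Trans. Amer. Math. Soc. \textbf{88}, 380
(1958).

\bibitem{LP} G. Last and M. Penrose, \textit{Lectures on the Poisson Process}
(Cambridge University Press, 2017), Ch.~4.

\bibitem{Bertoin} J. Bertoin, \textit{L\'{e}vy Processes} (Cambridge
University Press, 1996), Ch.~III.

\bibitem{Kwasnicki} M. Kwa\'{s}nicki, arXiv:1811.06617.

\bibitem{Schaefer} H.H. Schaefer, \textit{Banach Lattices and Positive
Operators} (Springer, 1974), Sec.~V.6.

\bibitem{Smirnov} N.V. Smirnov, Mat. Sbornik \textbf{6}, 3 (1939).

\bibitem{CP} M. Camarri and J. Pitman, Electron. J. Probab. \textbf{5}, no.~2
(2000).

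\bibitem{AMP} D. Aldous, G. Miermont and J. Pitman, Probab. Theory Relat.
Fields \textbf{129}, 182 (2004); \textbf{133}, 1 (2005).

\bibitem{Joyal} A. Joyal, Adv. Math. \textbf{42}, 1 (1981).

\bibitem{Pitman1} J. Pitman, S\'{e}m. Lothar. Combin. \textbf{46}, B46h
(2001).

\bibitem{Pitman2} J. Pitman, \textit{Combinatorial Stochastic Processes}
(Springer, 2006), Chs.~3 and 4.

\end{thebibliography}

\end{document}
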